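# On the Optimal Path-Width of Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enea, Habermehl, Inverso and Parlato encode the solutions of an integer linear program $Ax=b$ as graphs. They show that, with $n$ variables, every solution has an encoding of path-width at most $2n$. Let $\mathrm{pw}(n,r)$ be the best possible bound for $n$ variables and a matrix of rank $r$. We prove $\mathrm{pw}(n,r)\le\lfloor (n+r)/2\rfloor$, and we construct instances, with linearly dependent equations, that attain this value whenever $r\le n\le 2r-3$. The best bound in terms of $n$ alone is exactly $n$, and no bound in terms of $r$ alone can be below $\lfloor 3(r-1)/2\rfloor$. We then prove $\mathrm{pw}(n,r)=O(r+\log n)$ for arbitrary coefficients. Hence the optimal path-width is $\Theta(r)$ when $n\le 2^{O(r)}$, and also, for any number of variables, when the entries of $A$ are bounded by a constant.

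## 1 Introduction

Madhusudan and Parlato [12] explained many decidability results for automata by two facts: the runs can be drawn as a logically definable class of graphs, and these graphs have bounded tree-width. Enea, Habermehl, Inverso and Parlato [8] carried this explanation over to integer linear programming (ILP). In their encoding, a variable of value $s$ becomes $s$ vertices, and an equation becomes a set of edges that pair its positive terms with its negative terms. The pairing can be chosen in many ways. Their main theorem says that some choice has path-width at most $2n$, where $n$ is the number of variables.

We ask how far this bound can be lowered. The answer depends on the rank of the constraint matrix. For $1\le r\le n$, let $\mathrm{pw}(n,r)$ be the least number such that every solution of every instance with $n$ variables and rank $r$ has a graph of at most that path-width.

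Our **first contribution** is an exact lower bound:
$$\mathrm{pw}(n,r)=\left\lfloor\frac{n+r}{2}\right\rfloor\qquad\text{for } r\le n\le 2r-3 .$$
The right-hand side is an upper bound for all $n$ and $r$. It is easy to force a clique on $r+1$ vertices, so one might expect the answer to be $r$. Our instances reach $\lfloor 3(r-1)/2\rfloor$. They use exponentially many equations, most of them redundant, and the lower bound holds for every graph of every solution.

Our **second contribution** shows that these instances are the worst possible up to a constant factor, as long as $n\le 2^{O(r)}$. We prove
$$\mathrm{pw}(n,r)=O(r+\log n),$$
with a constant that does not depend on the coefficients, the right-hand side or the solution. We do not determine the order of $\mathrm{pw}(n,r)$ when $\log n$ is much larger than $r$.

**Organization of the paper.** Section 2 recalls the encoding. Section 3 reduces upper bounds to a scheduling problem for vectors. Section 4 constructs the instances of large path-width, and Section 5 proves the bound $O(r+\log n)$. Section 6 lists open questions.

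**Related work.** The journal version of [8] also states the bound $2n$, and we know of no published improvement or lower bound. Width parameters of the constraint matrix [5, 9] describe an instance rather than its solutions, and are a different subject.

The Steinitz lemma [10], used for ILP in [7], orders a zero-sum family of vectors so that its partial sums have small norm. Here we must bound the number of vertices that carry a partial sum, and these vertices may have very different sizes.

Section 5 borrows several ideas. Its potential is the one that defines the Lewis position [11], and the comparison in Lemma 2(d) is the fixed-point argument of Cohen and Peng [4]. Rounding along a linear dependence goes back to Beck and Fiala [3] and to Bárány and Grinberg [1]. The use of a matrix or volume potential to keep only linearly many vectors is inspired by the sparsifiers of Batson, Spielman and Srivastava [2] and of Reis and Rothvoss [13]. A sparsifier is a single approximating subfamily. We need a whole sequence of exactly balanced subfamilies, in which every vector occurs consecutively and is used up completely.

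## 2 Preliminaries

**Path-width.** A path decomposition of a graph is a sequence of vertex sets, called bags. Every vertex occupies a nonempty interval of bags, and adjacent vertices share a bag. The width is the largest bag size minus one, and the path-width is the least width of a decomposition. Suppose that the vertices are given real intervals, that adjacent vertices have intersecting intervals, and that no point lies in more than $L$ intervals. Reading the line from left to right then gives a decomposition of width at most $L-1$.

**ILP and solution graphs.** An instance is a system $Ax=b$ with $A=(a_{j,i})\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Its rank is the rank of $A$, and its solutions are taken in $\mathbb N^n$. Write $A_1,\dots,A_n$ for the columns, and put $A_0=-b$ and $a_{j,0}=-b_j$. For a solution $s$ put $s_0=1$, so that $\sum_{i=0}^n s_iA_i=0$.

Following [8], a *graph of $s$* is a multigraph with $s_i$ vertices labelled $i$, for $0\le i\le n$, whose edges are labelled by equations. A vertex labelled $i$ meets exactly $|a_{j,i}|$ edges labelled $j$. Each such edge joins two vertices whose coefficients in equation $j$ have opposite signs.

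**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Schedules for ILP solutions

Think of a path decomposition as a process that consumes the vectors $s_iA_i$ over time. If the consumption is balanced at every moment, then edges are needed only between vertices that are consumed simultaneously.

**Definition 1.** Let $v_1,\dots,v_N$ be real vectors with sum zero. A *schedule* consists of half-open intervals $I_i\subseteq[0,1)$ and step functions $p_i\ge0$ vanishing outside $I_i$, such that
$$\int_0^1p_i=1\quad\text{for all } i,\qquad \sum_ip_i(t)v_i=0\quad\text{for all } t .$$
Its *load* is the largest number of intervals $I_i$ with a common point.

**Proposition 1.** *If $s_0A_0,\dots,s_nA_n$ have a schedule of load $L$, then $s$ has a graph of path-width at most $L-1$.*

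*Proof.* For each $i$ with $s_i>0$, cut $I_i$ into $s_i$ half-open intervals, on each of which $p_i$ has integral $1/s_i$. Give one to each vertex labelled $i$. If the vertex $u$ receives $J_u$, let $f_u=s_ip_i$ on $J_u$ and $f_u=0$ elsewhere. Then $\int f_u=1$, and no point lies in more than $L$ of the intervals $J_u$.

Fix an equation, and let $a_u$ be the coefficient of $u$ in it. By the balance condition,
$$g(t):=\sum_{a_u>0}|a_u|f_u(t)=\sum_{a_u<0}|a_u|f_u(t).$$
For $a_u>0>a_{u'}$ put
$$z_{uu'}=\int_{\{g>0\}}\frac{|a_u|f_u\cdot|a_{u'}|f_{u'}}{g}.$$
These numbers sum to $|a_u|$ at every vertex $u$, and $z_{uu'}=0$ unless $J_u$ meets $J_{u'}$. By integrality of bipartite flows, there are nonnegative integers with the same two properties. Use them as the edge multiplicities for this equation, and do the same for every equation. ∎

**Example 1.** The constant schedule $p_i=1$ has load $n+1$. It already lowers the bound $2n$ to $n$.

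One change of rates, at time $1/2$, does better.

**Proposition 2.** $\mathrm{pw}(n,r)\le\lfloor(n+r)/2\rfloor$.

*Proof.* Consider the polytope
$$\Big\{\lambda\in[0,1]^{n+1}:\ \sum_i\lambda_is_iA_i=0\Big\}.$$
It contains the centre of the cube, so its dimension $D$ is at least $n+1-r$. The all-zero and all-one vectors are vertices. Along any edge, at least $D-1$ coordinates are constantly $0$ or constantly $1$.

Let $a=\lfloor D/2\rfloor$. If $a=0$, use the constant schedule. Otherwise follow a path of edges from the all-zero vertex to the all-one vertex, and stop at the first vertex $\lambda$ with at least $a$ ones. The last edge has at most $a-1$ constant ones, so $\lambda$ has at least $D-a\ge a$ zeros. Put $p_i=2\lambda_i$ on $[0,\frac12)$ and $p_i=2(1-\lambda_i)$ on $[\frac12,1)$, and let $I_i$ be the support of $p_i$.

In both cases the load is at most $n+1-a$. Proposition 1 gives path-width at most $n-\lfloor(n+1-r)/2\rfloor=\lfloor(n+r)/2\rfloor$. ∎

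## 4 Instances of large path-width

Adding a zero column changes neither the rank nor the edges. Every lower bound below therefore remains valid for larger $n$. We begin with cliques.

**Proposition 3.** *For every $r\ge1$ there is a feasible instance with $r$ variables and rank $r$ all of whose graphs contain $K_{r+1}$. It can be chosen to have independent rows. Alternatively, it can be chosen to have entries in $\{0,\pm1\}$.*

*Proof.* Read $x_0$ as the constant $1$. Take either the equations $(r-j)x_j=x_{j+1}+\dots+x_r$ for $0\le j<r$, or the equations $x_i=x_j$ for $0\le i<j\le r$. In both systems the only real solution is the all-one vector. In each equation the vertex on the left is the only vertex of its sign, so it is adjacent to all the vertices on the right. ∎

To exceed $r$, we use a variable $z$ with a very large value, whose vertices serve as a clock. There are $2k+1$ pairs of variables $x_l,y_l$, and each pair shares the clock vertices between its two members. Each $x_l$ takes slightly more than half of them, so all the $x_l$ are present in the middle of any decomposition. Redundant equations then force $k+1$ of the $y_l$ to be present as well, without increasing the rank.

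**Lemma 1.** *For all $k,g\ge0$ there is an instance with $n=4k+3+g$ variables, rank $2k+3+g$ and a unique solution, all of whose graphs have path-width at least $3k+3+g$.*

*Proof.* Put
$$\gamma=2n^2+1,\qquad \alpha=(k+3)\gamma,\qquad \beta=(k+2)\gamma,\qquad M=\alpha+\beta .$$
The variables are $z$, the $x_l$ and $y_l$ for $1\le l\le 2k+1$, and $u_1,\dots,u_g$. The equations are
$$\begin{aligned}
&\text{(E1)}\quad z=M\quad\text{and}\quad Mu_j=z &&\text{for all } j,\\
&\text{(E2)}\quad \alpha x_l+\beta y_l=z&&\text{for all } l,\\
&\text{(E3)}\quad M\textstyle\sum_ly_l=(2k+1)z,\\
&\text{(E4)}\quad M\beta\textstyle\sum_{l\notin J}y_l=M\alpha\sum_{l\in J}x_l+2\gamma z&&\text{for all } J\subseteq\{1,\dots,2k+1\}\text{ with }|J|=k.
\end{aligned}$$
The $2k+3+g$ equations (E1)–(E3) have independent rows. Since $(2k+1)\beta-kM=2\gamma$, equation (E4) is $\beta$ times (E3) minus $M$ times the sum of (E2) over $l\in J$. So the rank is as stated.

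By (E1), $z=M$ and $u_j=1$. Equation (E2) becomes $(k+3)x_l+(k+2)y_l=2k+5$, whose only solution in $\mathbb N^2$ is $x_l=y_l=1$. These values satisfy (E3), so the instance has exactly one solution.

A graph of this solution has $M$ *clock vertices*, labelled by $z$, and $n$ other vertices, counting the one labelled $0$. Suppose that it has a decomposition of width less than $3k+3+g$. Then every bag has at most $n$ vertices. Write $I(v)$ for the interval of bags containing $v$.

Call a clock vertex *regular* if it lies in neither the first nor the last bag of any non-clock vertex. At most $2n^2<\gamma$ clock vertices are not regular. If a regular vertex $v$ is adjacent to a non-clock vertex $v'$, then $I(v)\subseteq I(v')$.

In (E2), every clock vertex has degree one. Hence $x_l$ has at least $\alpha$ distinct clock neighbours, and misses at most $\beta$ clock vertices. Among the $x_l$, let $x'$ be one whose interval starts last and $x''$ one whose interval ends first. At least $M-2\beta=\gamma$ clock vertices are adjacent to both, so one of them, say $v$, is regular. Then
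$$I(v)\subseteq I(x')\cap I(x'')\subseteq I(x_l)\quad\text{for every } l .$$

By (E1), $v$ is adjacent to the vertex labelled $0$ and to every $u_j$. By (E4), for every $k$-set $J$ it is adjacent to some $y_l$ with $l\notin J$. It therefore has at least $k+1$ neighbours among the $y_l$. Any bag containing $v$ thus has at least
$$2+g+(2k+1)+(k+1)=3k+4+g$$
vertices, a contradiction. ∎

**Theorem 1.** *If $r\le n\le2r-3$, then $\mathrm{pw}(n,r)=\lfloor(n+r)/2\rfloor$.*

*Proof.* Apply Lemma 1 with $k=\lfloor(n-r)/2\rfloor$ and $g=r-2k-3\ge0$, and add a zero column if $n-r$ is odd. This gives the lower bound $r+k=\lfloor(n+r)/2\rfloor$. The upper bound is Proposition 2. ∎

Together with Propositions 2 and 3, this gives the following.

**Corollary 1.** *The best bound that depends only on the number of variables is exactly $n$. For $r\ge3$ and $n\ge2r-3$ we have $\mathrm{pw}(n,r)\ge\lfloor3(r-1)/2\rfloor$.*

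## 5 Path-width $O(r+\log n)$

In this section $v_1,\dots,v_N$ are vectors with sum zero that span $\mathbb R^r$, where $r\ge1$. We construct a schedule of load $O(r+\log N)$.

We first describe the idea. Starting from the constant schedule, we repeatedly confine each index to a shorter interval. This disturbs the balance, which we restore by slightly tilting the rates of other indices. The capacity for such corrections is measured by a potential that starts nonnegative and never exceeds $O(r)$.

An index that is too large to be corrected keeps its interval, and we allow its rate to be tilted further. This raises the potential by a constant, which pays for the index.

The corrections themselves use up potential. We cancel their first-order cost by moving several indices at once. This leaves a constant number of unpaid indices over each point at each of $O(\log N)$ levels. The second-order cost is paid from credits attached to the indices.

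### 5.1 The potential

For a finite family $Y=(y_a)$ of nonzero vectors spanning $\mathbb R^d$, define
$$\varphi(Y)=\min_T\Big(\sum_a|Ty_a|-\ln|\det T|\Big),$$
where $T$ ranges over the invertible matrices. The minimum exists, because the expression tends to infinity as $\|T\|_F\to\infty$ or $\det T\to0$.

For a minimizer $T$, put $\|x\|_Y=|Tx|$, $\sigma_a=|Ty_a|$ and $\theta_a=Ty_a/\sigma_a$. Differentiating at $T$ gives
$$\sum_a\sigma_a\theta_a\theta_a^{\top}=\mathrm{Id}.\tag{1}$$
In particular $\sum_a\sigma_a=d$ and $\varphi(Y)=d-\ln|\det T|$.

**Lemma 2.** *Let $Y'$ consist of the nonzero vectors among the $(1+\varepsilon_a)y_a$, where $\varepsilon_a\ge-1$. Put $X=\sum_a\varepsilon_a\sigma_a\theta_a\theta_a^\top$.*

*(a) For $\lambda>0$ we have $\varphi(\lambda Y)=\varphi(Y)+d\ln\lambda$. For spanning families $Y_j$ and positive $\omega_j$ with sum $1$, we have $\varphi(\bigsqcup_j\omega_jY_j)\ge\sum_j\omega_j\varphi(Y_j)$.*

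*(b) If $|z_a|\le1$ for all $a$, then $\varphi(Y)\ge d+\ln|\det\sum_ay_az_a^\top|$.*

*(c) If $\mathrm{Id}+X$ is nonsingular, then $Y'$ spans and $\varphi(Y')\ge\varphi(Y)+\ln\det(\mathrm{Id}+X)$.*

*(d) If $1+\varepsilon_a\ge\lambda>0$ for all $a$, then $\|x\|_{Y'}\le\|x\|_Y/\lambda$ for all $x$. In particular, the norm does not depend on the choice of minimizer.*

*Proof.* Part (a) is immediate from the definition.

For (b), we may assume that $Z=\sum_ay_az_a^\top$ is nonsingular. After multiplying $T$ on the left by an orthogonal matrix, $TZ$ is symmetric and positive definite. Then $\sum_a|Ty_a|\ge\operatorname{tr}(TZ)\ge d+\ln\det(TZ)$.

For (c), note that $\sum_a(1+\varepsilon_a)y_a\theta_a^\top=T^{-1}(\mathrm{Id}+X)$, and apply (b) to $Y'$.

For (d), let $T'$ be a minimizer for $Y'$, and let $\mu=\max_{x\neq0}\|x\|_{Y'}/\|x\|_Y$. By (1),
$$(T'^\top T')^{-1}=\sum_a\frac{(1+\varepsilon_a)y_ay_a^\top}{\|y_a\|_{Y'}}\succeq\frac\lambda\mu\sum_a\frac{y_ay_a^\top}{\|y_a\|_Y}=\frac\lambda\mu\,(T^\top T)^{-1}.$$
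Inverting gives $\mu^2\le\mu/\lambda$. ∎

### 5.2 Windows

A *$k$-cell* is an interval $[j4^{-k},(j+1)4^{-k})\subseteq[0,1)$. Let $D_j$ be the set of odd multiples of $2^{-j}$. For each $l=1,\dots,k$, select one of $D_{2l-1}$ and $D_{2l}$ by an independent fair coin, and cut $[0,1)$ at all the selected points. A *$k$-window* is an interval $W$ that occurs as a part with positive probability. We call this probability $\omega_k(W)$.

A $k$-window consists of at most four $k$-cells. Whether it occurs depends only on which endpoints of these cells are selected, hence on at most five coins. Therefore
$$\omega_k(W)\ge\tfrac1{32},\qquad\sum_{W\ni t}\omega_k(W)=1 .\tag{2}$$
In particular, at most $32$ of the $k$-windows contain a given point.

The *children* of $W$ are the parts obtained by cutting $W$ at $D_{2k+1}$, together with the parts obtained by cutting it at $D_{2k+2}$. There are between $5$ and $14$ of them, and every point of $W$ lies in exactly two. For every $(k+1)$-window $B$,
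$$\omega_{k+1}(B)=\tfrac12\sum_{W:\ B\text{ is a child of }W}\omega_k(W).\tag{3}$$

The two sets of cut points are disjoint, so the intersection graph of the children is connected. By removing leaves of a spanning tree one at a time, we number the children $B_1,\dots,B_q$ so that every family
$$\mathcal B_l=\{B_l,\dots,B_q\}$$
has a connected intersection graph. The union of $\mathcal B_l$ is then an interval, and any two adjacent $(k+1)$-cells in it lie in a common member of $\mathcal B_l$.

### 5.3 Configurations

By (1), after a change of coordinates we have $\sum_{v_i\ne0}v_iv_i^\top/|v_i|=\mathrm{Id}$, and hence $\sum_i|v_i|=r$. Put
$$d=r+1,\qquad m_i=|v_i|+r/N,\qquad u_i=(v_i,m_i)\in\mathbb R^d .$$
Then $\sum_iu_i=(0,2r)$ and $0<|u_i|\le2m_i$.

A *strand* $a$ of level $k$ has an owner $i(a)\in\{1,\dots,N\}$, a $k$-window $W_a$, a *slack* $h_a>0$ and a *profile* $w_a$. The profile is a function that is positive on $W_a$, constant on $k$-cells and zero outside $W_a$. The *mass* of the strand is $\int w_a$. If the profile takes the values $w^1,w^2,\dots$ on the consecutive cells of $W_a$, its *roughness* is
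$$\rho(w_a)=\sum_j\big(\ln w^{j+1}-\ln w^j\big)^2 .$$

**Definition 2.** A *configuration of level $k$* is a finite set of strands of level $k$, together with an interval $I_i$ and a *credit* $\beta_i\in[0,2]$ for every index $i$. An index is *free* if $\beta_i<1$. We require:

- **(C1)** The strands of each index have total mass $1$.
- **(C2)** $\sum_aw_a(t)u_{i(a)}=(0,2r)$ for all $t\in[0,1)$.
- **(C3)** $\rho(w_a)+h_a\le1+\beta_{i(a)}$ for every strand.
- **(C4)** $W_a\subseteq I_{i(a)}$ for every strand, with equality if $i(a)$ is free.
- **(C5)** For every $k$-window $W$ and $t\in W$, the family $Y_W(t)=\big(h_aw_a(t)u_{i(a)}\big)_{a:\,W_a=W}$ spans $\mathbb R^d$.

The *potential* and the *cost* at time $t$ are
$$\Phi(t)=\sum_{W\ni t}\omega_k(W)\,\varphi\!\left(\frac{Y_W(t)}{\omega_k(W)}\right),\qquad \Gamma(t)=\sum_{i:\ t\in I_i}\min(1,\beta_i)^2 .$$

Summing the profiles of each index turns a configuration into a schedule. We record three facts.

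- **(F1)** By (C3), $h_a\le3$ and $\rho(w_a)\le3$. A profile has at most three jumps inside its window, so its values there differ by a factor of at most $e^3$. By Lemma 2(d), the norms $\|\cdot\|_{Y_W(t)}$ for different $t\in W$ also differ by a factor of at most $e^3$.
- **(F2)** Take some strands with owner $i$ and window $W$, whose profiles sum to $p$ at $t$, and add $\delta\ge0$ to their slacks. By Lemma 2(c) with $X$ of rank one, $\varphi(Y_W(t))$ grows by at least $\ln(1+\delta p\|u_i\|_{Y_W(t)})$. By Lemma 2(d), no norm increases.
- **(F3)** Taking $T=\mathrm{Id}$ and using (C2) gives $\Phi(t)\le\sum_ah_aw_a(t)|u_{i(a)}|\le12r$.

Let $\eta\in(0,1]$ be a small parameter, to be fixed in Section 5.5. The constants $c$ and $C$ never depend on $\eta$. Call a configuration of level $k$ *prepared* if every free index $i$ satisfies
$$8\cdot4^k\,\|u_i\|_{Y_{I_i}(t)}\le\eta\beta_i\qquad\text{for all }t\in I_i .\tag{4}$$

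**Lemma 3.** *There is a constant $c_1>0$ such that any configuration can be made prepared without decreasing $\Phi(t)-c_1\eta\Gamma(t)$ at any $t$.*

*Proof.* Treat the free indices one after another. For the current index $i$, let $s$ be the maximum of the left side of (4). If $s>\eta\beta_i$, put $\beta'=\min(1,s/\eta)$. Add $\delta=\beta'-\beta_i$ to the credit of $i$ and to the slacks of its strands. This preserves (C3). Now $i$ satisfies (4) or is no longer free. By (F2), treating later indices does not change this.

By (C1) and (F1), the profiles of $i$ sum to at least $c4^k$ everywhere on $I_i$. By (F1), (F2) and (2), at every $t\in I_i$ the potential grows by at least
$$\tfrac1{32}\ln(1+c\,\delta s)\ \ge\ \tfrac1{32}\ln(1+c\,\eta\delta\beta')\ \ge\ 2c_1\eta\delta\beta'$$
for a suitable $c_1$. The cost grows by $\beta'^2-(\beta'-\delta)^2\le2\delta\beta'$. Nothing changes outside $I_i$. ∎

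### 5.4 Splitting a window

The next lemma is the main step. It removes a constant fraction of the cost of the free indices, up to an additive constant, and the loss of potential is quadratic in $\eta$.

**Lemma 4.** *There are constants $\eta_0,c_2,C_2>0$ such that the following holds for $\eta\le\eta_0$. In a prepared configuration of level $k$, let $W$ be a $k$-window, let $F$ be the set of free indices with $I_i=W$, and let $Q=\sum_{i\in F}\beta_i^2$. The strands with window $W$ can be replaced by strands of level $k+1$ whose windows are children of $W$, and the credits and intervals of the indices in $F$ can be updated, so that:*

1. *The mass of every index and the sum in (C2) are unchanged, and the new strands satisfy (C3) and (C4).*
2. *For every child $B$ and $t\in B$, the family $Y_{W,B}(t)$ of the vectors $h_aw_a(t)u_{i(a)}$ of the new strands with window $B$ spans $\mathbb R^d$, and*
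$$\varphi(Y_{W,B}(t))\ge\varphi(\tfrac12Y_W(t))-C_2\eta^2Q .$$
3. *At every $t\in W$, the indices of $F$ contribute at most $(1-c_2)Q+C_2$ to the new cost.*

*Proof.* **Set-up.** Rescale time so that $(k+1)$-cells have length $1$, keeping all masses fixed. This shifts all values of $\varphi$ by the same amount. From now on, "cell" means $(k+1)$-cell, and we identify the times in a cell.

Replace each strand with window $W$ by one strand for each child $B$. The new strand has the same owner and slack, and its profile is half of the old profile, restricted to $B$. Roughness does not increase, and $Y_{W,B}(t)=\frac12Y_W(t)$. We call this the initial state.

A *site* is a pair $(B,t)$, where $B$ is a child and $t$ is a cell of $B$. There are at most $32$ sites. Let $\varphi_{B,t}$ and $\|\cdot\|_{B,t}$ be the current value of $\varphi$ and the current norm of $Y_{W,B}(t)$. Let $T^0_t$ be a minimizer in the initial state, and let $\bar\beta_i$ be the initial credits. After the rescaling and halving, (4) reads
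$$|T^0_tu_i|\le\eta\bar\beta_i\qquad(i\in F).\tag{5}$$
In particular $\bar\beta_i>0$. We keep track of
$$L_{B,t}=\sum_{y\in Y_{W,B}(t)}|T^0_ty|,\qquad G=\sum_{(B,t)}\big(L_{B,t}-\ln|\det T^0_t|-\varphi_{B,t}\big).$$
By the definition of $\varphi$, we always have $G\ge0$. Initially $G=0$.

For $i\in F$, let $x_{i,B}$ be the total mass of the strands of $i$ with window $B$. By (F1), initially $x_{i,B}\ge c_0:=e^{-3}/32$.

**Rounds.** There are rounds $l=1,\dots,q-1$. An index that is *active* in round $l$ has the following properties:

- all its strands have windows in $\mathcal B_l$;
- its mass $x_i:=x_{i,B_l}$ lies strictly between $0$ and $1$;
- its masses in $B_{l+1},\dots,B_q$ are in their initial proportions.

At the start of round $1$, all of $F$ is active. If $x_i$ becomes $1$, the index is *settled* with $I_i=B_l$. If $x_i$ becomes $0$, it waits and is active again in the next round; after the last round it is settled with $I_i=B_q$. An index may also be *abandoned*. It then keeps $I_i=W$ and is never active again.

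For an active index put
$$\mu_i=\min(x_i,1-x_i),\qquad s_i=\mu_i\max_{B\in\mathcal B_l,\ t\in B}\|u_i\|_{B,t}.$$
Its mass in each $B\in\mathcal B_l$ is at least $c_0\mu_i$. By (F1), the profiles of its strands with window $B$ sum to at least $e^{-3}c_0\mu_i/4$ on every cell of $B$. They also sum to at most $1$.

Let $K=16e^6/c_0$ and $P=78$. In each round we apply the two operations below for as long as possible, giving priority to the first. At most $P$ active indices then remain, and we abandon them.

**Doubling.** This applies if some active index has $s_i>K\eta\beta_i$. Let $B$ attain the maximum in $s_i$, and let $\beta<1$ be the current credit of $i$. Double the credit, and add $\beta$ to the slacks of the strands of $i$ with window $B$. If the credit is now at least $1$, abandon $i$.

Consider any cell $t$ of $B$. By (5), $L_{B,t}$ grows by at most $\eta\beta^2$. By (F1) and (F2), for $\eta\le1/4$, the value $\varphi_{B,t}$ grows by at least
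$$\ln\big(1+\beta e^{-6}c_0s_i/4\big)\ \ge\ \ln(1+4\eta\beta^2)\ \ge\ 2\eta\beta^2 .$$
So a doubling lowers no $\varphi_{B,t}$. It lowers $G$ by at least $\eta\beta^2$, which is $\eta/3$ times the increase of $\beta_i^2$.

**Rounding.** This applies if no doubling applies and more than $P$ indices are active. Choose $P+1$ active indices with the smallest credits. Let $\beta$ be the largest of these credits, and put $s=K\eta\beta$. Every chosen index has $s_i\le s$. By the choice of $\eta_0$, we may take $s$ to be smaller than any given absolute constant.

We claim that some chosen $x_i$ can be brought to $0$ or $1$ in such a way that:

- **(R1)** the mass of every index, the sum in (C2), condition (C3) and the spanning property are preserved, and each active index keeps the proportions of its masses in $B_{l+1},\dots,B_q$;
- **(R2)** $\sum_{i\in F}\bar\beta_i^2x_{i,B}$ is unchanged for every child $B$;
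- **(R3)** no $L_{B,t}$ increases, and no $\varphi_{B,t}$ decreases by more than $Cs^2$.

*Step 1: the move.* Splitting a strand into two strands with proportional profiles and the same slack changes none of our quantities. For each chosen $i$, split off the fraction $\mu_i/x_i$ of each of its strands with window $B_l$. Split off the fraction $\mu_i/(1-x_i)$ of each of its other strands. This gives two groups of *moving* strands, each of total mass $\mu_i$. All other strands are *resting*. At every site, the weights $\sigma_a$ of Section 5.1 satisfy
$$\sum_{a\text{ moving}}\sigma_a\le3(P+1)s .\tag{6}$$

For a vector $\lambda\in[-1,1]^{P+1}$, to be chosen in Step 4, multiply the profiles in the first group of $i$ by $1+\lambda_i$ and those in the second group by $1-\lambda_i$. Delete any strand whose profile vanishes. Then $x_i$ becomes $x_i+\lambda_i\mu_i$. The sum of the profiles of $i$ changes by $\lambda_if_i$, where $\int f_i=0$ and $\int|f_i|\le2\mu_i$.

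Write $f_i$ as a combination of differences of indicators of adjacent cells in the union of $\mathcal B_l$. The coefficients are partial sums of $f_i$. Assign each difference to a member of $\mathcal B_l$ that contains both cells. This gives $f_i=\sum_{B\in\mathcal B_l}f_{i,B}$, where $f_{i,B}$ is supported in $B$, has integral zero and satisfies $|f_{i,B}|\le4\mu_i$.

The error in (C2) is therefore $\sum_BE_B$, where
$$E_B(t)=\sum_i\lambda_if_{i,B}(t)u_i .$$

*Step 2: the correction.* Fix $B\in\mathcal B_l$ and a cell $t_0$ of $B$. Let $T,\sigma_a,\theta_a$ belong to the site $(B,t_0)$ before the move. Then $|TE_B(t)|\le4(P+1)s$ for all $t$. By (1) and (6),
$$S:=\sum_{a\text{ resting}}\sigma_a\theta_a\theta_a^\top\succeq\tfrac12\mathrm{Id}.$$
For each resting strand with window $B$, define
$$\delta_a(t)=-\langle\theta_a,S^{-1}TE_B(t)\rangle,\qquad w_a'(t)=w_a(t)+h_aw_a(t_0)\delta_a(t).$$
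Since $\int E_B=0$, the mass of the strand is unchanged. Since $\sum_a\delta_a(t)\sigma_a\theta_a=-TE_B(t)$, the new profiles cancel $E_B$ exactly. Moreover, $\hat\delta_a:=\max_t|\delta_a(t)|$ satisfies
$$\hat\delta_a\le Cs,\qquad\sum_{a\text{ resting}}\sigma_a\hat\delta_a^2\le\sum_{t\in B}\langle TE_B(t),S^{-1}TE_B(t)\rangle\le Cs^2 .\tag{7}$$
By (F1), the weights at the other sites of $B$ are at most $e^6\sigma_a$. So the final bound in (7) holds at all of them.

*Step 3: the new slacks.* Write $w_a'(t)=w_a(t)(1+h_a\zeta_a(t))$. Here $\zeta_a(t)$ is linear in $\lambda$, and $|\zeta_a(t)|\le e^3\hat\delta_a$. In particular $w_a'$ is positive on $B$. Expanding the logarithms, and using $h_a\le3$ and $\rho(w_a)\le3$, we get
$$\rho(w_a')\le\rho(w_a)+h_a\ell_a+Ch_a\hat\delta_a^2,$$
where
$$\ell_a=2\sum_j\big(\ln w_a^{j+1}-\ln w_a^j\big)\big(\zeta_a^{j+1}-\zeta_a^j\big).$$
The number $\ell_a$ is linear in $\lambda$, and $|\ell_a|\le C\hat\delta_a$. Put
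$$h_a'=h_a(1-\ell_a-C'\hat\delta_a^2)$$
for a large absolute constant $C'$. For small $s$ this is positive, and $\rho(w_a')+h_a'\le\rho(w_a)+h_a$. So (C3) is preserved.

At the site $(B,t)$, the vector of a resting strand is multiplied by
$$(1-\ell_a-C'\hat\delta_a^2)(1+h_a\zeta_a(t))=1+\xi_a(t)-R_a(t),$$
where $\xi_a(t)=h_a\zeta_a(t)-\ell_a$ is linear in $\lambda$. The remainder is
$$R_a(t)=h_a\ell_a\zeta_a(t)+C'\hat\delta_a^2(1+h_a\zeta_a(t)).$$
For $C'$ large and $s$ small, $0\le R_a(t)\le C\hat\delta_a^2$. The factor of a moving strand has the same form, with $\xi_a(t)=\pm\lambda_{i(a)}$ and $R_a(t)=0$.

*Step 4: the choice of $\lambda$.* Let $y_a(t)=h_aw_a(t)u_{i(a)}$ denote the vectors before the move. At every site $(B,t)$ with $B\in\mathcal B_l$, require
$$\sum_{a:\,W_a=B}\xi_a(t)\,\|y_a(t)\|_{B,t}=0,\qquad\sum_{a:\,W_a=B}\xi_a(t)\,|T_t^0y_a(t)|=0,\tag{8}$$
where the norm is also taken before the move. Require (R2) as well. These are at most $2\cdot32+14=P$ homogeneous linear equations in $P+1$ unknowns.

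Take a nonzero solution, and scale it so that $\max_i|\lambda_i|=1$. Fix an index $i$ attaining this maximum. Choose the sign of $\lambda$ so that $\lambda_i=-1$ if $x_i\le\frac12$, and $\lambda_i=1$ otherwise. Then $x_i$ becomes $0$ or $1$.

Since $R_a\ge0$, the second equation in (8) shows that $L_{B,t}$ does not increase. To bound $\varphi_{B,t}$, let $\sigma_a,\theta_a$ now belong to the site $(B,t)$. Let $X$ be the matrix of Lemma 2, with $\varepsilon_a=\xi_a(t)-R_a(t)$. By (7) and the first equation in (8),
$$\operatorname{tr}X=-\sum_a\sigma_aR_a(t)\ge-Cs^2 .$$
For any matrix $Z$ with $\|Z\|_F=1$, equation (1) gives $\sum_a\sigma_a(\theta_a^\top Z\theta_a)^2\le\sum_a\sigma_a|Z\theta_a|^2=1$. By Cauchy–Schwarz, (6) and (7),
$$\|X\|_F\le\sum_{a\text{ moving}}\sigma_a+\Big(\sum_{a\text{ resting}}\sigma_a\varepsilon_a^2\Big)^{1/2}\le Cs\le\tfrac12 .$$
Hence $\mathrm{Id}+X$ is nonsingular, and
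$$\ln\det(\mathrm{Id}+X)\ge\operatorname{tr}X-\|X\|_F^2\ge-Cs^2 .$$
Lemma 2(c) completes the proof of the claim.

**Accounting.** Every round ends, because each credit can be doubled only finitely often and each rounding removes an active index. Let $Q'$ be the value of $\sum_{i\in F}\beta_i^2$ after the last round.

Within a round, let $\Pi$ be the sum of the squared credits of the active indices, omitting the $P$ smallest. A rounding removes one of the $P+1$ smallest, so it lowers $\Pi$ by at least its own value of $\beta^2$. A doubling raises $\Pi$ by at most the increase of $\beta_i^2$. Removing an index never raises $\Pi$.

The values $\beta^2$ of the roundings in one round therefore sum to at most $Q'$. Over all rounds, the values $s^2$ sum to at most $13K^2\eta^2Q'$. Adding up the changes of $G$ gives
$$0\le G\le C\eta^2Q'-\frac\eta3(Q'-Q).$$
For small $\eta_0$ it follows that
$$Q'\le2Q,\qquad Q'-Q\le C\eta Q .\tag{9}$$
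Statement 2 now follows from (R3).

Finally, raise the credit of each abandoned index to $1$, if it is smaller. These indices are then not free, so statement 1 holds.

For statement 3, fix $t\in W$. Some child does not contain $t$, so initially
$$\sum_{B\ni t}\ \sum_{i\in F}\bar\beta_i^2x_{i,B}\le(1-c_0)Q .$$
By (R2), this still holds at the end. The settled indices therefore contribute at most $(1-c_0)Q+(Q'-Q)$ to the cost at $t$.

Each abandoned index contributes $1$. At most $13P$ indices were abandoned at the ends of rounds. For each of the others, its last doubling added at least $3/4$ to $Q'-Q$. The total contribution is thus at most
$$(1-c_0)Q+\tfrac73(Q'-Q)+13P .$$
By (9), statement 3 holds with $c_2=c_0/2$ when $\eta_0$ is small. ∎

### 5.5 The upper bound

**Theorem 2.** *Any $N$ vectors with sum zero that span $\mathbb R^r$, where $r\ge1$, have a schedule of load at most $C(r+\log N)$.*

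*Proof.* Fix $\eta=\min(1,\eta_0,c_1c_2/C_2)$.

At level $0$, give every index the interval $[0,1)$, credit $0$, and one strand with profile $1$ and slack $1$. Let $z_i=2^{-1/2}(v_i/|v_i|,1)$, where $v_i/|v_i|$ is read as $0$ if $v_i=0$. Since $\sum_iv_i=0$,
$$\sum_iu_iz_i^\top=2^{-1/2}\begin{pmatrix}\mathrm{Id}&0\\ *&2r\end{pmatrix}.$$
So (C5) holds, and Lemma 2(b) gives $\Phi\ge d+\ln(2r\cdot2^{-d/2})\ge0$. Also $\Gamma=0$.

To pass from level $k$ to level $k+1$, apply Lemma 3, and then apply Lemma 4 to every $k$-window. Different windows involve different strands and different free indices, so the result is a configuration of level $k+1$.

Let $Q_W$ be the value of $Q$ for the window $W$. By (3), Lemma 2(a) and Lemma 4, every $(k+1)$-window $B\ni t$ satisfies
$$\omega_{k+1}(B)\,\varphi\!\left(\frac{Y_B(t)}{\omega_{k+1}(B)}\right)\ \ge\ \sum_W\frac{\omega_k(W)}2\left[\varphi\!\left(\frac{Y_W(t)}{\omega_k(W)}\right)-C_2\eta^2Q_W\right],$$
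where $W$ ranges over the windows that have $B$ as a child. Each $W\ni t$ has exactly two children containing $t$. Summing over $B\ni t$, we find that splitting lowers $\Phi(t)$ by at most $C_2\eta^2\sum_{W\ni t}Q_W$.

By statement 3 of Lemma 4, splitting raises $\Gamma(t)$ by at most $32C_2-c_2\sum_{W\ni t}Q_W$. By the choice of $\eta$, the quantity $\Phi(t)-c_1\eta\Gamma(t)$ therefore drops by at most $32c_1\eta C_2$ per level. With (F3), at level $k$ we obtain
$$\Gamma(t)\le\frac{12r}{c_1\eta}+32C_2k .$$

Stop at $k=\lceil\log_4N\rceil$. At most $\Gamma(t)$ non-free indices have $t\in I_i$. A free index with $t\in I_i$ has all its mass within distance $4\cdot4^{-k}$ of $t$. Integrating the last coordinate of (C2) over this range shows that the numbers $m_i$ of these indices sum to at most $16r4^{-k}$. Each $m_i$ is at least $r/N$, so there are at most $16$ such indices. The load is at most $\max_t\Gamma(t)+16$. ∎

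**Theorem 3.** *Every solution of an instance of rank $r\ge1$ with at most $n$ distinct columns has a graph of path-width at most $C(r+\log n)$. In particular,*
$$r\le\mathrm{pw}(n,r)\le C(r+\log n).$$

*Proof.* Merge the variables that have equal columns. A graph for the merged instance becomes a graph for the original one when its vertices are relabelled. If all the vectors $s_iA_i$ vanish, the graph has no edges. Otherwise apply Theorem 2 in their span, and then Proposition 1. The lower bound is Proposition 3. ∎

**Corollary 2.** *(a) If $r\le n\le2^{O(r)}$, then $\mathrm{pw}(n,r)=\Theta(r)$.*

*(b) Fix $\Delta\ge1$. For matrices of rank $r$ with entries of absolute value at most $\Delta$, with any number of variables and any right-hand side, the optimal bound on the path-width is $\Theta(r)$.*

*(c) A feasible instance of rank $r\ge1$ with matrix entries of absolute value at most $\Delta$ has some solution with a graph of path-width $O(r+\log\log(4\Delta))$.*

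*Proof.* Part (a) is immediate.

For (b), a column is determined by its entries in $r$ independent rows. So there are at most $(2\Delta+1)^r$ distinct columns, and Theorem 3 applies. The lower bound comes from the second instance in Proposition 3.

For (c), we use a theorem of Eisenbrand and Shmonin [6]: a feasible instance with $r$ rows and matrix entries of absolute value at most $\Delta$ has a solution with at most $2r\log_2(4r\Delta)$ nonzero coordinates. Apply it to $r$ independent rows. The remaining equations follow from these, because the instance is feasible. Then apply Theorem 3 to the columns in the support. ∎

## 6 Conclusion

The bound $2n$ of [8] can be lowered to $n$, and no further in terms of $n$ alone. When the rank is taken into account, the optimal value is $\lfloor(n+r)/2\rfloor$ for $r\le n\le2r-3$, and it has order $r$ up to exponentially many variables.

Three questions remain. The first is whether the term $\log n$ can be removed from Theorem 3. In our proof it comes only from the indices abandoned at the ends of rounds in Lemma 4. The second is whether instances with more than $2r$ variables can push the leading constant above $3/2$. The third concerns systems with independent rows. Lemma 1 relies on redundant equations, and without them we have no lower bound larger than $r$.
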